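\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calu}{\mathcal{U}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}

\title{Finite-Time Distributed Observers for LTI Systems: A Short Proof by Summation of Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega, Nu\~no and Bobtsov stated that the state of a jointly observable linear
time-invariant system can be reconstructed in finite time, without high gain, at the
last node of a Hamiltonian walk in the communication graph, and at every node if the
walk is closed. We prove this in a few lines and in the same setting: a known model,
a common clock and noise-free outputs. Each agent integrates its own weighted output,
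and the integrals are added along the walk. No observability decomposition or adaptive
law is needed. Without delays the convergence time can be prescribed, and all signals
are bounded if the system is stable. Our observer differs from the original one, which,
as printed in the preprint of May 2020, can fail to converge in finite time. We give a
counterexample and also prove a corrected statement for that observer.
\end{abstract}

\section{Introduction}
\label{sec1}

In distributed state estimation (DSE) several agents, each measuring part of the output
of a system, have to recover its state by exchanging messages over a directed graph
$\mathcal G$. For linear time-invariant (LTI) systems, asymptotic solutions are given in
\cite{HAN,MITSUN,PARMAR}. This note concerns observers with \emph{finite convergence time}
(FCT). The main result of \cite{ONB} is that joint observability and a
\emph{Hamiltonian walk} suffice for FCT, with no high gain and, for a stable system, with
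bounded signals. Along the way, each agent recovers the part of the state that is
observable from itself and its predecessors.

The proofs of FCT known to us use the following tools.
\begin{enumerate}[{\bf C1.}]
\item In \cite{ONB} the system is put in the multisensor canonical form of \cite{MITSUN}.
The blocks of the initial state are estimated in cascade, each by dynamic regressor
extension and mixing (DREM) \cite{DREM} followed by a clipping formula that needs an
excitation condition.
\item The closest later work is kernel-based. In \cite{CHEN} a change of coordinates and
Volterra operators are used to estimate the blocks of the initial state successively
along a Hamiltonian path. In \cite{GE}, which covers more general graphs, each node
uses an observability decomposition, an observer canonical form and a family of Volterra
kernels. A rank argument then combines the local estimates.
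\item The design of \cite{SILM} uses fractional powers, homogeneity and a linear matrix
inequality, while that of \cite{HEIJ} uses gains that tend to infinity. In discrete time,
\cite{AOI} combines the form of \cite{MITSUN} with freshness indices.
\end{enumerate}

Our proof differs from these in three ways.
\begin{enumerate}[{\bf R1.}]
\item The state is never split among the agents. They all write a linear equation for the
\emph{same} unknown $x(0)$, and the network adds the equations.
\item No agent uses another agent's estimate, so there is no propagation of errors to
analyze. One computation covers the first, the intermediate and the last agents.
\item There are no error dynamics and no excitation condition. We use only that a
nonnegative continuous function with zero integral vanishes, and that $e^{At}$ is analytic.
\end{enumerate}

The ingredients are classical. Recovering $x(0)$ from the observability Gramian is
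textbook material \cite[Ch.~9]{RUGH}, and the same device gives finite-time parameter
estimators \cite{ADE} and finite-memory observers \cite{MED}. Adding local information
vectors and matrices is standard in sensor fusion \cite{SPE,XBL}, and Gramians are used
in the distributed observers of \cite{REGO}. Treating $x(0)$ as a parameter is the idea
of parameter estimation-based observers (PEBO) \cite{PEBO,GPEBO}, and sending constants
along a walk comes from \cite{ONB}. Our contribution is to show that these ingredients
alone prove the whole result.

One qualification is necessary. Propositions 1 and 2 of \cite{ONB} are worded for a
specific estimator with freely chosen gains, and in that literal form they are
false.\footnote{All references to \cite{ONB} are to the preprint of May 2020. We have not
examined the text of the journal version.} We prove their conclusions, under the same
assumptions on the system and the graph, for a simpler observer. The Appendix, on which
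the main proof does not depend, gives a counterexample to the literal statements and
proves a corrected version of them.

Section \ref{sec2} states the problem and Section \ref{sec3} fixes the notation. The main
result and its proof are in Section \ref{sec4}. Section \ref{sec5} deals with extensions
and robustness, and Section \ref{sec6} with an example.

\section{Problem Formulation and the PEBO Regression}
\label{sec2}

\subsection{The DSE problem}

The system and the measurement of agent $i$ are
\begin{equation}
\label{sys}
\dot x=Ax,\qquad y^{(i)}=C_ix,\qquad i=1,\dots,N,
\end{equation}
where $x\in\rea^n$ and $C:=\col(C_1,\dots,C_N)$. Agent $i$ can transmit to agent $j$ if
$(i,j)$ is an arc of $\mathcal G$. As in \cite{ONB}, the agents share the time origin and
the model is available for the design. We call the system \emph{stable} if $e^{At}$ is
bounded on $t\ge0$. The two objectives of \cite{ONB} are to obtain $x(t)$ exactly, for all
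$t$ beyond some finite time,
\begin{enumerate}[{\bf O1.}]
\item at one designated node;
\item at all nodes (omniscience).
\end{enumerate}

A \emph{walk} is a sequence of nodes $v_1,\dots,v_L$, possibly with repetitions, in which
every $(v_{k-1},v_k)$ is an arc. It is \emph{Hamiltonian} if it visits all nodes, and
\emph{closed} if $v_L=v_1$.

\begin{assumption}\em
\label{ass1}
The pair $(C,A)$ is observable. For {\bf O1}, $\mathcal G$ has a Hamiltonian walk that ends
at the designated node. For {\bf O2}, it has a closed Hamiltonian walk.
\end{assumption}

\subsection{The PEBO approach}

With $\theta:=x(0)$ we have
\begin{equation}
\label{lre}
x(t)=e^{At}\theta,\qquad y^{(i)}(t)=\Psi_i(t)\theta,\qquad \Psi_i(t):=C_ie^{At}.
\end{equation}
It is therefore enough to find the constant $\theta$.

\section{The Cumulative Gramian}
\label{sec3}

Fix a walk $v_1,\dots,v_L$ and a time $T>0$. For each position $k$ define
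\begin{align}
\label{ome}
\Omega_k&:=\sum_{j=1}^k\int_0^T\Psi_{v_j}^\top(\tau)\Psi_{v_j}(\tau)\,d\tau,\\
\label{calu}
\calu_k&:=\{z\in\rea^n:\ \Psi_{v_j}(\tau)z=0\ \text{ for all }\tau\ge0\text{ and }j\le k\}.
\end{align}
Thus $\calu_k$ is the subspace that is unobservable from $v_1,\dots,v_k$. If these nodes
include all the agents, observability of $(C,A)$ means precisely that $\calu_k=\{0\}$.

The constant matrix $\Omega_k$ does not depend on the measurements. It can be computed
beforehand, with each agent adding its own term to $\Omega_{k-1}$. We write $\Omega_k^+$
for its pseudoinverse, which satisfies $\Omega_k\Omega_k^+\Omega_k=\Omega_k$.

\section{Design of the Distributed FCT Observer}
\label{sec4}

\subsection{Main result}

\begin{proposition}\em
\label{pro1}
Consider \eqref{sys}, any walk and any $T>0$. Let agent $i$ integrate its own output,
\begin{subequations}
\label{obs}
\begin{equation}
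\label{obsy}
Y_i(t)=\int_0^{\min\{t,T\}}\Psi_i^\top(\tau)y^{(i)}(\tau)\,d\tau.
\end{equation}
Let the agent at position $k$ receive $s_{k-1}$ (with $s_0:=0$), compute
\begin{align}
\label{obss}
s_k&=s_{k-1}+Y_{v_k},\\
\label{obsx}
\hat\theta_k&=\Omega_k^+s_k,\qquad \hat x_k=e^{At}\hat\theta_k,
\end{align}
\end{subequations}
and send $s_k$ to the next position. For every $x(0)$ the following holds.
\begin{enumerate}[(i)]
\item $x(t)-\hat x_k(t)\in\calu_k$ for all $t\ge T$ and all $k$.
\item Under Assumption \ref{ass1}, {\bf O1} is achieved at time $T$ using the Hamiltonian
walk, and {\bf O2} is achieved at time $T$ using the closed walk traversed twice.
\item The signals $Y_i$, $s_k$ and $\hat\theta_k$ are bounded. If the system is stable, all
signals are bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t\ge T$. Substituting \eqref{lre} in \eqref{obsy} and adding gives
$s_k=\Omega_k\theta$. Hence $z:=\theta-\hat\theta_k=\theta-\Omega_k^+\Omega_k\theta$
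satisfies $\Omega_kz=0$, and
\begin{equation}
\label{key}
0=z^\top\Omega_kz=\sum_{j=1}^k\int_0^T|\Psi_{v_j}(\tau)z|^2\,d\tau.
\end{equation}
Each $\Psi_{v_j}(\cdot)z$ thus vanishes on $[0,T]$ and, being analytic, everywhere. Since
$\Psi_{v_j}(\tau)e^{At}z=\Psi_{v_j}(\tau+t)z$, the error $x(t)-\hat x_k(t)=e^{At}z$ lies in
$\calu_k$. This is (i).

Once the walk has visited all nodes, $\calu_k=\{0\}$ and so $\hat x_k(t)=x(t)$. This applies
to the last node of a Hamiltonian walk, and to every node on the second lap of a closed
one, which gives (ii).

Finally, $Y_i$, $s_k$ and $\hat\theta_k$ are continuous and are constant after $T$. The
remaining signals are bounded whenever $e^{At}$ is, which gives (iii).
\end{proof}

The only tuning parameter is $T$. The observer is linear and has no output-error feedback,
fractional power or singular gain. A short window does make the estimate sensitive to
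noise, but Proposition \ref{pro2}(b) shows that no exact estimator using the same window
has a smaller worst-case noise gain.

\subsection{What the intermediate agents recover}
\label{subsec42}

The claims of \cite{ONB} are expressed in the coordinates of \cite{MITSUN}, so we translate
(i) into those terms. Number the agents in order of first visit along a Hamiltonian walk.
For observable $(C,A)$, it is shown in \cite{MITSUN} that there are coordinates
$x=\col(x^{(1)},\dots,x^{(N)})$, with $x^{(i)}\in\rea^{n_i}$, in which
\begin{equation}
\label{can}
\dot x^{(i)}=\sum_{j\le i}A_{ij}x^{(j)},\qquad y^{(i)}=\sum_{j\le i}C_{ij}x^{(j)},
\end{equation}
and every pair $(C_{ii},A_{ii})$ is observable. Suppose that the first $k$ positions contain
exactly the agents $1,\dots,p$. If $y^{(1)},\dots,y^{(p)}$ vanish identically, observability
of the diagonal pairs gives $x^{(1)}\equiv0$, then $x^{(2)}\equiv0$, and so on up to
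$x^{(p)}$. The converse is clear from \eqref{can}. Therefore
$$
\calu_k=\{x:\ x^{(1)}=0,\dots,x^{(p)}=0\}.
$$
So (i) says that agent $v_k$ knows $x^{(1)},\dots,x^{(p)}$ exactly for $t\ge T$. This is
the conclusion sought in \cite[Sec.~IV]{ONB} for the first, the second and the general agent.

\section{Discussion and Extensions}
\label{sec5}

\subsection{Discussion}

\begin{enumerate}[{\bf D1.}]
\item The messages are no longer than in \cite{ONB}. By \eqref{calu} and \eqref{key},
$\ker\Omega_k=\calu_k$, and by \eqref{obsy} the vector $s_k(t)$ is orthogonal to this
subspace. It can thus be coded by $n_1+\dots+n_p\le n$ numbers. If no estimate is needed
before $T$, one transmission per step of the walk is enough.
\item A node that is visited several times keeps one sum $s_k$ per visit. Its term is then
repeated in both $s_k$ and $\Omega_k$, which does not affect the proof. There is no
algebraic loop, because $s_k$ involves only earlier positions.
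\item A common prior guess $\theta_0$ can be used by feeding the observer with
$y^{(i)}-\Psi_i\theta_0$ and adding $\theta_0$ to $\hat\theta_k$.
\end{enumerate}

\subsection{Time-varying systems with inputs}

The time-varying case is left open in \cite[Sec.~V-B]{ONB}, because an analogue of
\eqref{can} may not be available. Our proof does not need one. Let
$$
\dot x=A(t)x+b(t),\qquad y^{(i)}=C_i(t)x+g_i(t),
$$
with continuous coefficients, where agent $i$ knows $A$, $b$, $C_i$ and $g_i$. Assume that
the system is jointly observable on $[0,T]$. Define $\dot\Phi=A\Phi$, $\Phi(0)=I_n$, and
$\dot\xi=A\xi+b$, $\xi(0)=0$. Then $y^{(i)}-g_i-C_i\xi=\Psi_i\theta$ with
$\Psi_i:=C_i\Phi$. Use this corrected output in \eqref{obsy}. Once all nodes have been
visited, \eqref{key} forces $z=0$, so $\xi+\Phi\hat\theta_k=x$ for $t\ge T$.

\subsection{Robustness properties}

We model delays and link outages by letting the agent at position $k$ hold the most recent
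message it has received, sent at a time $\sigma_k(t)\le t$. Messages are zero for negative
times, and the agents need not know $\sigma_k$. The condition $\sigma_k(t)\to\infty$ below
allows any switching topology in which each arc of the walk keeps delivering new messages.

\begin{proposition}\em
\label{pro2}
Consider the observer \eqref{obs}. In (b) and (c) assume that there are no delays, that
$(C,A)$ is observable and that $v_1,\dots,v_k$ include all the agents.
\begin{enumerate}[(a)]
\item Replace \eqref{obss} by $s_k(t)=s_{k-1}(\sigma_k(t))+Y_{v_k}(t)$, where
$\sigma_k(t)\to\infty$. Proposition \ref{pro1} remains true, with a finite convergence time
$t_k$ at position $k$. If $t-\sigma_k(t)\le h$ for all $k$ and $t$, one can take
$t_k=T+(k-1)h$.
\item Let $y^{(i)}=C_ix+d_i$ and $\|d\|^2:=\sum_{j\le k}\int_0^T|d_{v_j}|^2d\tau$. Then
\begin{equation}
\label{noise}
|\hat\theta_k(t)-\theta|\le\frac{\|d\|}{\sqrt{\lambda_{\min}(\Omega_k)}},\qquad t\ge T.
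\end{equation}
No estimator of $\theta$ that uses only the outputs on $[0,T]$, and is exact without noise,
satisfies \eqref{noise} with a smaller constant.
\item Let also $\dot x=Ax+w$, with $A$ not necessarily stable. For $t\ge T$, replace
\eqref{obsy} and the state estimate by
$$
Y_i(t)=\int_0^T\Psi_i^\top(\tau)y^{(i)}(t-T+\tau)\,d\tau,\qquad
\hat x_k=e^{AT}\hat\theta_k.
$$
Then $|\hat x_k(t)-x(t)|\le c\,\sup_{[t-T,t]}\big(|w|+\max_i|d_i|\big)$, where $c$ depends
only on $A$, $C$, $T$ and the walk.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $t_1=T$, and choose $t_k\ge T$ such that $\sigma_k(t)\ge t_{k-1}$ for $t\ge t_k$. By
induction $s_k(t)=\Omega_k\theta$ for $t\ge t_k$, which is all that (i) and (ii) require.
Boundedness follows from $|s_k|\le\sum_{j\le k}\sup|Y_{v_j}|$.

(b) Here $\Omega_k$ is invertible, and $e:=\hat\theta_k-\theta$ satisfies
$\Omega_ke=\sum_{j\le k}\int_0^T\Psi_{v_j}^\top d_{v_j}\,d\tau$. The Cauchy--Schwarz
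inequality gives $e^\top\Omega_ke\le(e^\top\Omega_ke)^{1/2}\|d\|$, and \eqref{noise} follows.
Conversely, take $d_i=\Psi_iz$, where $z$ is a unit eigenvector for
$\lambda_{\min}(\Omega_k)$. The outputs are then the noise-free outputs of $\theta+z$. Any
exact estimator errs by $|z|=1$, while $\|d\|^2=\lambda_{\min}(\Omega_k)$.

(c) For $\tau\in[0,T]$ we have $x(t-T+\tau)=e^{A\tau}x(t-T)+\rho(\tau)$, with
$|\rho(\tau)|\le Te^{\|A\|T}\sup_{[t-T,t]}|w|$. Apply (b) to $\theta=x(t-T)$ and the noise
$C_i\rho(\tau)+d_i(t-T+\tau)$, and use
$\hat x_k(t)-x(t)=e^{AT}(\hat\theta_k-\theta)-\rho(T)$.
\end{proof}

The observer \eqref{obs} ignores the outputs after $T$. When disturbances persist, the
sliding window in (c) is preferable, at the cost of storing the outputs over that window.

\subsection{Further extensions}

\begin{enumerate}[{\bf E1.}]
\item If $(C,A)$ is only detectable, (i) shows that the error at the end of a Hamiltonian
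walk is, from time $T$ on, an unobservable trajectory of $\dot x=Ax$. It therefore tends
to zero.
\item The walk only serves to add vectors. If the nodes that can reach a node $r$,
including $r$, are jointly observable, add their $Y_i$ and their Gramians along a tree
directed towards $r$. The same proof gives $x$ at $r$ from time $T$ on. A condition of this
type appears in \cite{GE}.
\item In discrete time, replace the integrals by sums over $n$ samples, and analyticity by
the Cayley--Hamilton theorem.
\end{enumerate}

\section{An Example}
\label{sec6}

Take two agents, the arc $(1,2)$ and
\begin{equation}
\label{exa}
A=-I_2,\qquad C_1=\begin{bmatrix}1&0\end{bmatrix},\qquad
C_2=\begin{bmatrix}1&1\end{bmatrix}.
\end{equation}
The pair $(C,A)$ is observable, but neither $(C_i,A)$ is. With
$a(t):=\frac12(1-e^{-2\min\{t,T\}})$ we get
$$
\Omega_1=a(T)\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
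\Omega_2=a(T)\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad
s_k(t)=\frac{a(t)}{a(T)}\,\Omega_k\theta.
$$
Hence $\hat x_1=\frac{a(t)}{a(T)}\col(x^{(1)},0)$ and $\hat x_2=\frac{a(t)}{a(T)}\,x$. From
time $T$ on, the first agent has the first coordinate and the second has the whole state.

\appendix[The Original DREM Estimator]

We first recall the estimator of \cite{ONB}. In the coordinates \eqref{can},
$y^{(i)}=R_i\theta^{(i)}+\sum_{j<i}R_{ij}\theta^{(j)}$, where $R_i=C_{ii}e^{A_{ii}t}$ and the
$R_{ij}$ are the preceding blocks of $\Psi_i$. Agent $i$ subtracts the upstream estimates
and obtains
$$
\mathtt y^{(i)}=R_i\theta^{(i)}+\epsilon_i,\qquad
\epsilon_i=\sum_{j<i}R_{ij}\big(\theta^{(j)}-\hat\theta^{(j)}_{\tt FCT}\big).
$$
Dropping the index $i$, so that $\theta$ now stands for $\theta^{(i)}$, it runs
\begin{align*}
\dot Z&=-\lambda Z+\lambda R^\top\mathtt y, & \dot M&=-\lambda M+\lambda R^\top R,\\
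\dot{\hat\theta}&=\gamma\Delta\big(\adj(M)Z-\Delta\hat\theta\big), &
\dot\omega&=-\gamma\Delta^2\omega,
\end{align*}
with $\Delta=\det M$, $Z(0)=0$, $M(0)=0$, $\omega(0)=1$ and $\lambda,\gamma>0$. Its output is
$$
\hat\theta_{\tt FCT}=\frac{\hat\theta-\omega^c\hat\theta(0)}{1-\omega^c},\qquad
\omega^c=\min\{\omega,1-\mu\},\qquad \mu\in(0,1).
$$
The state estimate is obtained by multiplying by the transition matrix.\footnote{For the
first agent \cite{ONB} prints $C_{11}e^{A_{11}t}$ in place of $e^{A_{11}t}$. The two agree in
our counterexample.}

Put $\eta:=\adj(M)(Z-M\theta)$. Then
$\frac{d}{dt}[(\hat\theta-\theta)/\omega]=\gamma\Delta\eta/\omega$, and integration gives
\begin{equation}
\label{ide}
(1-\omega^c)(\hat\theta_{\tt FCT}-\theta)
=(\omega-\omega^c)\big(\hat\theta(0)-\theta\big)
+\omega\int_0^t\frac{\gamma\Delta\eta}{\omega}\,d\tau.
\end{equation}
Either term on the right can prevent FCT. To see this, take \eqref{exa}, which is already
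in the form \eqref{can}, with $x(0)=\col(1,0)$ and zero initial estimates. Here
$R_1=R_2=R_{21}=e^{-t}$ and $\eta_1=0$.

\emph{The first agent may never reach the threshold.} Let $\lambda_1=\gamma_1=1$ and
$\mu_1=\frac12$. Then $\Delta_1=e^{-t}-e^{-2t}$ and $\int_0^\infty\Delta_1^2dt=\frac1{12}$, so
$\omega_1\ge e^{-1/12}>\frac12$. By \eqref{ide} the error is $1-2\omega_1$, which never
vanishes. This contradicts \cite[Prop.~1]{ONB}, whose proof takes $\Delta_1$ to be bounded
away from zero.

\emph{The second agent fails for every tuning.} By \eqref{ide},
$\theta^{(1)}-\hat\theta^{(1)}_{\tt FCT}$ is nonnegative and equals $1$ at $t=0$. The same is
then true of $\epsilon_2$. Since $\dot\eta_2=-\lambda_2\eta_2+\lambda_2e^{-t}\epsilon_2$ and
$\eta_2(0)=0$, we have $\eta_2>0$ for $t>0$, and likewise $\Delta_2>0$. As
$\hat\theta^{(2)}(0)=\theta^{(2)}$, \eqref{ide} gives
$\hat\theta^{(2)}_{\tt FCT}>\theta^{(2)}$ for all $t>0$. This contradicts
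\cite[Prop.~2]{ONB}. The estimator remembers $\epsilon_2$ even after that term has vanished.

Both defects can be removed without changing the differential equations.

\begin{proposition}\em
\label{pro3}
Consider \eqref{can} with observable diagonal pairs, and let the estimates be relayed
without delay along the walk. Fix $T>0$ and any $\lambda_i,\gamma_i>0$. Hold the estimator of
agent $i$ at its initial values until time $(i-1)T$. Then $\omega_i(iT)<1$, and this number
does not depend on the measurements. If $0<\mu_i\le1-\omega_i(iT)$ for every $i$, then
$\hat\theta^{(i)}_{\tt FCT}(t)=\theta^{(i)}$ for all $t\ge iT$. If the system is stable, all
signals are bounded.
\end{proposition}

\begin{proof}
For $t>(i-1)T$, the matrix $M_i(t)$ is a positively weighted Gramian of $(C_{ii},A_{ii})$, so
it is positive definite by the argument following \eqref{key}. Hence $\omega_i(iT)<1$, and
$\omega_i$ is determined by $R_i$, $\lambda_i$, $\gamma_i$ and the starting time.

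By induction on $i$, $\epsilon_i=0$ from the moment agent $i$ starts, so $\eta_i\equiv0$.
Since $\omega_i$ is nonincreasing, $\omega_i^c=\omega_i$ for $t\ge iT$, and the right side of
\eqref{ide} is then zero.

With $\eta_i\equiv0$, the errors of $\hat\theta^{(i)}$ and $\hat\theta^{(i)}_{\tt FCT}$ never
exceed their initial norm. For a stable system, $Z_i$ and $M_i$ are outputs of stable filters
with bounded inputs, and the state estimates are bounded as well.
\end{proof}

\end{document}
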